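# Rapid Mixing of the Gibbs Sampler for Pairwise Graphical Models from the Variance of Independence-Model Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling from the independence model underlying a pairwise graphical model has been proposed as a substitute for the inner Gibbs sampler in doubly-intractable Bayesian computation, because that sampler can mix poorly. We ask whether it can mix poorly when importance sampling works. For finite pairwise models of bounded width whose independence model has marginals bounded away from zero, it cannot. If the normalized weights have second moment $V$, the Gibbs sampler on $p$ variables mixes from every initial state in $O(\log p)+(2V)^{O(1)}$ sweeps. No smallness condition is imposed on the interactions. The statement fails for every moment of order below two, for three-way interactions, and without the width bound. The method also shows that every Ising model on $\{-1,1\}^p$ mixes in time polynomial in $p$ and its normalized partition function.

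## 1 INTRODUCTION

A pairwise graphical model has a probability mass function $f(x;\theta)/z(\theta)$, where $\log f$ is a sum of terms involving at most two of the variables $x_1,\dots,x_p$. The standard example is the Ising model:

$$f(x;\theta)=\exp\Big\{\sum_j\theta_{jj}x_j+2\sum_{j<k}\theta_{jk}x_jx_k\Big\},\qquad x\in\{0,1\}^p. \tag{1.1}$$

Since $z(\theta)$ is intractable, so is the Metropolis–Hastings ratio for the posterior of $\theta$. The exchange algorithm (Murray et al., 2006) avoids it by using exact draws from the model. In practice, these draws are usually replaced by runs of a Gibbs sampler (Liang, 2010).

Chen, Chakraborty and Bhadra (2025) dispense with the inner chain. They set $\phi=\mathrm{diag}(\theta)$, which makes the variables independent, and estimate $\mu=z(\theta)/z(\phi)$ by

$$\widetilde T=\frac1N\sum_{i=1}^N\frac{f(y_i;\theta)}{f(y_i;\phi)},\qquad y_i\overset{iid}{\sim}f(\cdot;\phi)/z(\phi). \tag{1.2}$$

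Their exact and noisy samplers both rest on $\widetilde T$. The motivation is that perfect samplers may be unavailable and sequential ones may mix poorly. This raises a question: *is there a model for which $\widetilde T$ is accurate with moderate $N$, but the Gibbs sampler is slow?*

For general distributions, there is. Suppressing a thin layer in the middle of the hypercube barely changes the variance of the weights, yet creates a bottleneck. We show that pairwise models are much more rigid.

### 1.1 Related Works in Importance Sampling and Mixing

**Importance sampling:** Chatterjee and Diaconis (2018) and Block and Shetty (2026) determine the sample size needed by importance sampling. Chen, Bhadra and Chakraborty (2024) study (1.2) for graphs with logarithmically many edges. These works do not relate its accuracy to the mixing of a local chain.

**Mixing criteria:** Rapid mixing is usually deduced from conditions that control all conditional distributions or all external fields. Examples are spectral independence (Chen, Liu and Vigoda, 2021) and the spectral condition of Eldan et al. (2022), which Mikulincer and Sohn (2025) extend to a negative outlier. Koehler et al. (2022) allow several outliers, using a different algorithm. Our hypothesis is a moment bound for a single distribution, and it is not inherited by its conditionals. The two kinds of criteria are complementary, since the former cover many models whose weights have exponentially large variance.

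**Perturbations of product measures:** The closest classical result is that of Holley and Stroock (1987). It loses a factor exponential in the oscillation of the log-weight, which can be of order $p$ even when the variance is bounded. For diffusions, Aida and Shigekawa (1994) and Cattiaux (2005) treat unbounded perturbations under conditions involving their derivatives. From this literature we borrow the plan of combining a defective entropy inequality with a weak Poincaré inequality (Röckner and Wang, 2001). Our contribution is to derive both from moments of the weights alone, with constants free of the dimension.

### 1.2 Key Intuition Behind the Results

Let $q$ be the independence model and $H$ the centered log-weight. Suppose for now that each pair term of $H$ has $q$-mean zero in each of its arguments. Metastable states correspond, heuristically, to product measures $m$ that solve the mean-field equations. Summing those equations over the sites counts each pair twice, and gives

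$$2\,\mathbb E_mH=\mathrm{KL}(m\|q)+\mathrm{KL}(q\|m).$$

The variational inequality for entropy gives

$$2\,\mathbb E_mH\le\mathrm{KL}(m\|q)+\log\mathbb E_qe^{2H}.$$

The first factor 2 is the order of the interactions, and the second is the order of the moment. Because they agree, $\mathrm{KL}(q\|m)\le\log\mathbb E_qe^{2H}$. Thus no metastable state lies far from $q$. We make this argument rigorous for arbitrary distributions in place of $m$, and then exclude bottlenecks near $q$.

### 1.3 Summary of Contributions

1. We bound the mixing time of any finite pairwise model by a moment of its importance weights (Theorem 1).
2. For bounded width, the bound is polynomial in the variance of the weights. Moreover, if $\widetilde T$ has relative error $\varepsilon$, the Gibbs sampler started from one independence draw is within $2\varepsilon$ of its target after $(N/\varepsilon)^{O(1)}$ sweeps (Theorem 2).
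3. Every Ising model on $\{-1,1\}^p$ mixes in time polynomial in $p$ and its normalized partition function (Theorem 3).
4. Examples show that the order of the moment, the order of the interactions and the dependence on the width are sharp (Proposition 4).

## 2 BACKGROUND

### 2.1 Pairwise Models and Their Importance Weights

Let $p\ge2$, and let $q=\prod_jq_j$ be a product distribution on $\mathcal X=\prod_j\mathcal X_j$. Each $\mathcal X_j$ is finite with at least two points, and $q_j(\cdot)\ge\alpha>0$. The target is

$$\pi=qW/\mu,\qquad \log W(x)=\sum_jg_j(x_j)+\sum_{j<k}g_{jk}(x_j,x_k),\qquad\mu=\mathbb EW,$$

where all potentials are real-valued. Unlabeled expectations are under $q$, and $\widetilde T$ is the mean of $N$ independent copies of $W$.

The choice $\phi=\mathrm{diag}(\theta)$ corresponds to $g_j=0$, but any product proposal is allowed. In (1.1), one may take $\alpha=(1+e^{B})^{-1}$ if all $|\theta_{jj}|\le B$. The model has *width at most* $\Lambda\ge1$ if

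$$\|g_j\|_\infty+\sum_{k\ne j}\|g_{jk}\|_\infty\le\Lambda\quad\text{for every }j.$$

This includes bounded-degree graphs and dense graphs with mean-field scaling, at every fixed temperature. Define

$$w=W/\mu,\qquad V=\mathbb Ew^2,\qquad H=\log W-\mathbb E\log W,\qquad\psi(t)=\log\mathbb Ee^{tH}.$$

The function $\psi$ is nonnegative, and nondecreasing on $[0,\infty)$. With $\kappa=\psi(1)=\mathrm{KL}(q\|\pi)$, we have

$$w=e^{H-\kappa},\qquad \mathrm{var}(\widetilde T/\mu)=(V-1)/N,\qquad\psi(2)=\log V+2\kappa .$$

The quantity $\psi(2)$ also serves as a diagnostic in variational inference (Huggins et al., 2020).

### 2.2 The Gibbs Sampler

For a distribution $\nu$, let $\nu_j$ be the conditional law of $x_j$ given the other variables. Let $P_j$ resample $x_j$ from $\pi_j$. The Gibbs sampler is $P=p^{-1}\sum_jP_j$, and a sweep consists of $p$ steps. We write

$$t_{\rm mix}(\varepsilon)=\min\{t:\max_x\|\delta_xP^t-\pi\|_{TV}\le\varepsilon\},\qquad 0<\varepsilon<1,$$

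where total variation is the largest difference in the probability of an event. Finally, set

$$\mathcal E(F)=\sum_j\mathbb E_\pi(F-P_jF)^2,\qquad D(\nu)=\sum_j\mathbb E_\nu\mathrm{KL}(\nu_j\|\pi_j).$$

Constants $C$ may change from line to line. Unless stated otherwise, they depend only on $\alpha$. All proofs are in Supplementary Section S.1.

## 3 MIXING FROM A MOMENT OF THE WEIGHTS

This section makes no assumption on the width. Let $\gamma\in(0,1]$ satisfy

$$\mathrm{KL}(q_j\|m)\ge\gamma\,\mathrm{KL}(m\|q_j)\quad\text{for all }j\text{ and all distributions }m\text{ on }\mathcal X_j. \tag{3.1}$$

One can always take $\gamma=\alpha$, and one can take $\gamma=1$ for uniform binary variables. Fix $r>2/(1+\gamma)$. In particular, $r=2$ is always permitted.

The first step is a form of approximate tensorization of entropy (Caputo et al., 2015) with an additive defect. It excludes distant metastable states.

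**Proposition 1.** *There is $C=C(\alpha,\gamma,r)$ such that every distribution $\nu$ satisfies*

$$\mathrm{KL}(\nu\|\pi)\le C\{D(\nu)+\psi(r)\}.$$

The second step excludes bottlenecks among states of moderate weight.

**Proposition 2.** *Let $F:\mathcal X\to[0,1]$, $M\ge1$ and $0<\delta\le1/2$. For some $c\in[0,1]$,*

$$\mathbb E_\pi[(F-c)^2;\,w\le M]\le(e^\kappa M/\delta)^{C}\,\mathcal E(F)+\delta .$$

Together they give the general bound.

**Theorem 1.** *There is $C=C(\alpha,\gamma,r)$ such that*

$$t_{\rm mix}(\varepsilon)\le Cp\log p+p\,e^{C\{1+\psi(r)\}}\log(2/\varepsilon),$$

*and the spectral gap of $P$ is at least $e^{-C\{1+\psi(r)\}}/p$.*

A bounded $\psi(2)$ therefore gives $O(p\log p)$ mixing, the same order as for independent variables.

## 4 MODELS OF BOUNDED WIDTH

Theorem 1 involves $\kappa$ as well as $V$. The next result controls $\kappa$ by the size of a typical weight under $\pi$.

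**Proposition 3.** *Suppose the width is at most $\Lambda$, and $\pi(w>M)\le1/2$ for some $M\ge1$. Then*

$$\frac{\mathbb EH^2}{C\Lambda}\le\kappa\le C\Lambda\log(2M).$$

We can now answer the question of Section 1.

**Theorem 2.** *Suppose the width is at most $\Lambda$.*

1. *The spectral gap of $P$ is at least $(2V)^{-C\Lambda}/p$, and*
$$t_{\rm mix}(\varepsilon)\le Cp\log p+p\,(2V)^{C\Lambda}\log(2/\varepsilon).$$
2. *If $\mathbb E|\widetilde T/\mu-1|\le\varepsilon$ for some $\varepsilon\in(0,1/2]$, then*
$$\|qP^t-\pi\|_{TV}\le2\varepsilon\quad\text{for all }t\ge p\,(N/\varepsilon)^{C\Lambda}.$$

Part 2 applies even when rare weights make the variance very large. The converse of Theorem 2 is false. If the graph consists of $p/2$ disjoint identical edges, the Gibbs sampler mixes in $O(p\log p)$ steps while $V$ is exponential in $p$.

Theorem 1 of Chen, Chakraborty and Bhadra (2025) assumes $\mathbb E(1-c\widetilde T)^2<(4e)^{-2}$ for a tuning constant $c$. The minimum of the left side over $c$ is $(V-1)/(N+V-1)$, so the assumption forces $V\le N+1$. The following corollary applies in that regime with $\bar V=N+1$.

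**Corollary 1.** *Suppose the model at a proposed parameter has width at most $\Lambda$ and satisfies $V\le\bar V$, where $\Lambda$ and $\bar V$ are known.*

1. *Generate the $n$ auxiliary variables of the exchange algorithm by independent Gibbs runs, from arbitrary initial states, of length at least $Cp\log p+p(2\bar V)^{C\Lambda}\log(2n/\delta)$. The probability of accepting the proposal is then within $\delta$ of its value under exact sampling.*
2. *The model has a perfect sampler with expected cost $O(p^2(2\bar V)^{C\Lambda})$, counting a Gibbs step as one operation.*

## 5 THE ISING MODEL AND ITS PARTITION FUNCTION

For uniform binary $q$, Theorem 1 permits every $r>1$. At the price of a polynomial factor in $p$, one can reach $r=1$.

**Theorem 3.** *Let $\pi\propto e^H$ on $\{-1,1\}^p$, where $H(x)=\sum_jb_jx_j+\sum_{j<k}J_{jk}x_jx_k$ has arbitrary real coefficients. Put $Z=2^{-p}\sum_xe^{H(x)}$. For an absolute constant $C$,*

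$$t_{\rm mix}(\varepsilon)\le(pZ)^C\log(2/\varepsilon).$$

The theorem includes critical models. For instance, the critical Curie–Weiss model has $Z\asymp p^{1/4}$.

One cannot replace $Z$ by $\mathbb Ee^{rH}$ for any fixed $r\in(0,1)$. That moment is bounded for the Curie–Weiss model at an inverse temperature in $(1,1/r)$, where mixing is exponentially slow (Ding et al., 2009).

## 6 SHARPNESS OF THE ASSUMPTIONS

In parts 1, 2 and 4 below, the model is (1.1) and $q$ is given by $\phi=\mathrm{diag}(\theta)$. Each part concerns a sequence of models with $p\to\infty$ and $\alpha$ fixed. The constant $c>0$ does not depend on $p$.

**Proposition 4.**

1. *(Exponent.) For each $\Lambda\ge24$, there are models of width at most $\Lambda$ with $V\le2^p$ and $t_{\rm mix}(1/4)\ge e^{\Lambda p/32}/16$.*
2. *(Order of the moment.) For each $r\in(1,2)$, there are models of bounded width with $\psi(r)=O(1)$ and $t_{\rm mix}(1/4)\ge e^{cp}$.*
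3. *(Order of the interactions.) There are cubic log-weights on the uniform hypercube, with bounded single-site increments, for which $w\le e^{10}$ and $t_{\rm mix}(1/4)\ge e^{cp}$.*
4. *(Width.) There are models with $\max_{jk}|\theta_{jk}|\le2$ and $V=O(p)$ for which $\|qP^t-\pi\|_{TV}\ge c$ whenever $t\le e^{c\sqrt p}$.*

Part 2 uses a metastable state of negligible mass, as occurs in the mean-field Potts model (Cuff et al., 2012). The model in part 4 has a hub that interacts strongly with all other variables. It is a case where (1.2), with $N=O(p)$, has a superpolynomial advantage over single-site Gibbs sampling.

## 7 CONCLUSIONS

For finite pairwise models of bounded width, accurate importance sampling from the independence model implies Gibbs mixing at a polynomially related cost. The comparison is at the level of polynomial time. The exponents have not been optimized, and the results leave room for practical gains from drawing independent samples in batches.

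Two questions remain open. Our constants depend on $\alpha$, so unbounded models such as the Poisson graphical model are not covered. Also, the critical Curie–Weiss model has relaxation time of order $p^{3/2}\asymp pZ^2$ (Ding et al., 2009). We do not know whether $O(pZ^2)$ bounds the relaxation time of every model in Theorem 3.

# SUPPLEMENTARY MATERIAL

## S.1 Proofs

Let $\mathbb E_j$ integrate $x_j$ under $q_j$, and put $\mathcal L=\sum_j(I-\mathbb E_j)$. Define

$$h_j=\mathbb E[H\mid x_j],\qquad h_{jk}=\mathbb E[H\mid x_j,x_k]-h_j-h_k.$$

Each of these functions has mean zero in each of its arguments. Since the model is pairwise,

$$H=H_1+H_2,\qquad H_1=\sum_jh_j,\qquad H_2=\sum_{j<k}h_{jk},\qquad\mathcal LH=H_1+2H_2.$$

We use three standard inequalities (Boucheron et al., 2013, Chapters 3–4). They are the variational inequality, tensorization of entropy and the Efron–Stein inequality:

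$$\mathbb E_\nu G\le\mathrm{KL}(\nu\|m)+\log\mathbb E_me^G, \tag{S.1}$$

$$\mathrm{KL}(\nu\|q)\le\sum_j\mathbb E_\nu\mathrm{KL}(\nu_j\|q_j),\qquad\mathrm{var}_q(G)\le\mathbb E[G\mathcal LG]. \tag{S.2}$$

The kernel $P$ is an average of orthogonal projections in $L^2(\pi)$. Its spectrum therefore lies in $[0,1]$, and $\mathcal E(F)=p\langle F,(I-P)F\rangle_\pi$. Its conductance $\Phi=\min_{0<\pi(B)\le1/2}\mathcal E(1_B)/\{p\pi(B)\}$ satisfies (Levin and Peres, 2017)

$$\mathrm{gap}\ge\frac{\Phi^2}2,\qquad t_{\rm mix}(1/4)\ge\frac1{4\Phi},\qquad t_{\rm mix}(\varepsilon)\le\Big\lceil\frac1{\rm gap}\log\frac1{\varepsilon\min\pi}\Big\rceil. \tag{S.3}$$

We first check the stated values of $\gamma$. Put $u=m/q_j\le1/\alpha$. The two divergences in (3.1) are the $q_j$-means of $u-1-\log u$ and $u\log u-u+1$. Both functions vanish together with their derivatives at 1, and their second derivatives satisfy $u^{-2}\ge\alpha u^{-1}$. Thus $\gamma=\alpha$ is valid. For uniform $q_j$ on $\{-1,1\}$ and $m$ of mean $y$, the divergences are $\sum_{i\ge1}y^{2i}/(2i)$ and $\sum_{i\ge1}y^{2i}/\{2i(2i-1)\}$. Thus $\gamma=1$ is valid.

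For $-\alpha\le\rho\le1$, the noise operator $Q_\rho=\prod_j\{\rho I+(1-\rho)\mathbb E_j\}$ is a $q$-reversible Markov kernel. It satisfies $Q_\rho Q_{\rho'}=Q_{\rho\rho'}$ and $Q_\rho H=\rho H_1+\rho^2H_2$.

**Lemma S.1.**

(a) *For $0<s\le1$, $\mathrm{KL}(\nu Q_s\|q)\le s^{1+\gamma}\mathrm{KL}(\nu\|q)$.*

(b) *$\mathbb Ee^{\alpha H_2}\le e^\kappa$.*

(c) *Both $\|H\|_\infty$ and $\log(1/\min\pi)$ are at most $Cp^2(1+\kappa)$.*

*Proof.* (a) Let $\nu^t=\nu Q_{e^{-t}}$. Its density $G_t$ with respect to $q$ solves $\partial_tG_t=-\mathcal LG_t$. By (3.1) and (S.2), for $t>0$,

$$-\frac d{dt}\mathrm{KL}(\nu^t\|q)=\sum_j\mathbb E_{\nu^t}\{\mathrm{KL}(\nu^t_j\|q_j)+\mathrm{KL}(q_j\|\nu^t_j)\}\ge(1+\gamma)\mathrm{KL}(\nu^t\|q).$$

(b) Apply Jensen's inequality to $\alpha H_2=(\alpha H+Q_{-\alpha}H)/(1+\alpha)$.

(c) We have $\mathbb E|H|=2\mathbb EH_+\le2\log(1+e^\kappa)$. A conditional expectation of $H$ given at most two variables is bounded by $\alpha^{-2}\mathbb E|H|$. Sum over the $h_j$ and $h_{jk}$, and use $\pi=qe^{H-\kappa}$. ∎

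### S.1.1 Proof of Proposition 1

Write $S=\mathrm{KL}(\nu\|q)$, $D=D(\nu)$, $a=\mathbb E_\nu H_1$ and $b=\mathbb E_\nu H_2$. Also put

$$A=\sum_j\mathbb E_\nu\mathrm{KL}(\nu_j\|q_j),\qquad A'=\sum_j\mathbb E_\nu\mathrm{KL}(q_j\|\pi_j).$$

The function $\ell_j=\log(\pi_j/q_j)$ differs from $H$ by a function not involving $x_j$. Hence $H-\mathbb E_jH=\ell_j+\mathrm{KL}(q_j\|\pi_j)$. Taking $\nu$-expectations and summing over $j$ gives

$$a+2b=A-D+A'\ge-D. \tag{S.4}$$

Fix $s\in(0,1]$ and put $u=\pi_j/q_j\le1/\alpha$. By (S.1), conditionally on the other variables,

$$\mathrm{KL}(\nu_j\|q_j)=\mathrm{KL}(\nu_j\|\pi_j)+\mathbb E_{\nu_j}\ell_j\le(1+s^{-1})\mathrm{KL}(\nu_j\|\pi_j)+s^{-1}\log\mathbb E_ju^{1+s}.$$

Comparing second derivatives on $(0,1/\alpha]$ shows that

$$u^{1+s}-1-(1+s)(u-1)\le s(1+s)\alpha^{-s}(u\log u-u+1).$$

Therefore $s^{-1}\log\mathbb E_ju^{1+s}\le(1+s)\alpha^{-s}\mathrm{KL}(\pi_j\|q_j)$. Put $\gamma_s=\gamma\alpha^s/(1+s)\le1$. Summing over $j$ and using (3.1), we obtain $A'\ge\gamma_sA-(1+s^{-1})D$. Since $A\ge S$, identity (S.4) yields

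$$a+2b\ge(1+\gamma_s)S-3D/s. \tag{S.5}$$

Next we control the linear term. Let $\rho=\alpha s$. Since $Q_{-\rho}=Q_sQ_{-\alpha}$, Lemma S.1(a) and data processing give $\mathrm{KL}(\nu Q_{-\rho}\|q)\le s^{1+\gamma}S$. Applying (S.1) to $\nu Q_{-\rho}$ and $H$, we get

$$-\rho a+\rho^2b\le s^{1+\gamma}S+\kappa.$$

Substituting $b\ge-(a+D)/2$ from (S.4) gives

$$-a\le\alpha^{-1}s^\gamma S+\kappa/(\alpha s)+D. \tag{S.6}$$

Finally, (S.1) gives $r(a+b)\le S+\psi(r)$. Write $a+2b=2(a+b)-a$ in (S.5) and use (S.6):

$$\Big(1+\gamma_s-\frac2r-\frac{s^\gamma}\alpha\Big)S\le\Big(1+\frac3s\Big)D+\frac2r\psi(r)+\frac\kappa{\alpha s}.$$

As $s\downarrow0$, the coefficient on the left tends to $1+\gamma-2/r>0$. Fix $s$ making it positive. Since $r>1$, we have $\kappa\le\psi(r)$. Thus both $S$ and $-a$ are at most $C\{D+\psi(r)\}$. The result follows from

$$\mathrm{KL}(\nu\|\pi)=S-(a+b)+\kappa\le S+(D-a)/2+\kappa.\qquad∎$$

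### S.1.2 Proof of Proposition 2

We use a ground-state substitution, of the kind used to study nodal domains. For $L\ge1$, define

$$u=(1+H/L)_+,\qquad v=(u-2)_+=(H/L-1)_+,\qquad Y=\max(H,H_2,0).$$

Note that $\mathbb Eu\ge1$. Set $c=\mathbb E[uF]/\mathbb Eu$, $F_0=F-c$ and $G=uF_0$. Then $|F_0|\le1$ and $\mathbb EG=0$.

In the $j$th term of a sum, a prime denotes evaluation after resampling $x_j$ from $q_j$. The identity

$$(G-G')^2=(u-u')(uF_0^2-u'F_0'^2)+uu'(F-F')^2,$$

together with (S.2), gives

$$\mathbb EG^2\le\mathbb E[F_0^2\,u\mathcal Lu]+\tfrac12\sum_j\mathbb E[uu'(F-F')^2]. \tag{S.7}$$

*The first term.* Since $u\ge1+H/L$, with equality where $u>0$, we have $u\mathcal Lu\le u(H+H_2)/L$. This is at most $u^2/4$ when $Y\le L/8$, and it is always at most $2Y(1+Y)$. Hence

$$\mathbb E[F_0^2u\mathcal Lu]\le\tfrac14\mathbb EG^2+R,\qquad R=\mathbb E[2Y(1+Y);\,Y>L/8].$$

In the same way, $v\mathcal Lv\le v(H+H_2)/L$. As $v$ vanishes unless $H>L$, it follows that $\mathbb E[v\mathcal Lv]\le R$. Lemma S.1(b) gives $\mathbb Ee^{\alpha Y}\le3e^\kappa$, so $R\le Ce^{\kappa-\alpha L/16}$.

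*The second term.* Put $m=\min(u,u')$. Since $|u-u'|\le2+|v-v'|$,

$$uu'=m^2+m|u-u'|\le\tfrac32m^2+2m+\tfrac12(v-v')^2.$$

If $m>0$, then $m\le L+\min(H,H')$ and $\tfrac32m^2+2m\le3e^m$. In all cases, therefore,

$$uu'\le3e^{L+\kappa}\min(w,w')+\tfrac12(v-v')^2.$$

Resampling $x_j$ does not change $P_jF$, so

$$\min(w,w')(F-F')^2\le2w(F-P_jF)^2+2w'(F'-P_jF)^2.$$

The second term of (S.7) is thus at most $6e^{L+\kappa}\mathcal E(F)+R/2$.

Combining the two bounds gives $\mathbb EG^2\le8e^{L+\kappa}\mathcal E(F)+2R$. On $\{H\ge-L/2\}$ we have $u\ge1/2$, while $\pi(H<-L/2)\le e^{-L/2}$. Consequently,

$$\mathbb E_\pi[F_0^2;\,w\le M]\le32Me^{L+\kappa}\mathcal E(F)+CMe^{\kappa-\alpha L/16}+e^{-L/2}.$$

Take $L$ to be a sufficiently large multiple of $\log(e^\kappa M/\delta)$. ∎

We record a consequence. The spectral theorem gives $\mathcal E(P^t1_B)\le p/(2t)$. Hence, for each event $B$ and each $t\ge p(e^\kappa M/\delta)^C$, some $c\in[0,1]$ satisfies

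$$\mathbb E_\pi[(P^t1_B-c)^2;\,w\le M]\le2\delta. \tag{S.8}$$

### S.1.3 Proof of Theorem 1

Here constants may depend on $\alpha,\gamma,r$. Put $K=1+\psi(r)$, and let $C_0\ge1$ be a constant valid in Proposition 1.

*Step 1: reaching bounded entropy.* Convexity and the chain rule give $\mathrm{KL}(\nu P\|\pi)\le\mathrm{KL}(\nu\|\pi)-D(\nu)/p$. By Proposition 1 and induction,

$$\mathrm{KL}(\nu P^t\|\pi)\le e^{-t/(C_0p)}\mathrm{KL}(\nu\|\pi)+C_0K. \tag{S.9}$$

Let $\mathcal M=\{\nu:\mathrm{KL}(\nu\|\pi)\le2C_0K\}$. By Lemma S.1(c), there is $t_0\le Cp\log p$ such that $\delta_xP^{t_0}\in\mathcal M$ for every $x$.

*Step 2: overlap.* Put $\eta=e^{-24C_0K}/64$. We have $\pi(w>M)\le M^{1-r}\mathbb Ew^r\le M^{1-r}e^K$. Apply (S.8) with $M=(2e^K/\eta)^{1/(r-1)}$ and $\delta=\eta/4$. This gives $t_1\le pe^{CK}$ such that $\mathrm{var}_\pi(P^{t_1}1_B)\le\eta$ for every $B$.

The set $E=\{|P^{t_1}1_B-\pi(B)|>1/8\}$ has $\pi(E)\le e^{-24C_0K}$. For $\nu\in\mathcal M$, inequality (S.1) with $m=\pi$ and $G=24C_0K1_E$ gives

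$$\nu(E)\le\frac{2C_0K+\log2}{24C_0K}\le\frac18.$$

Hence $\|\nu P^{t_1}-\pi\|_{TV}\le1/4$ for every $\nu\in\mathcal M$.

*Step 3: iteration.* If $\nu,\nu'\in\mathcal M$, Step 2 provides distributions $m,\xi,\xi'$ with

$$\nu P^{t_1}=(m+\xi)/2,\qquad\nu'P^{t_1}=(m+\xi')/2.$$

Both $m$ and $\xi$ are at most twice their average. Therefore

$$\tfrac12\mathrm{KL}(m\|\pi)+\tfrac12\mathrm{KL}(\xi\|\pi)\le\mathrm{KL}(\nu P^{t_1}\|\pi)+\log2,$$

and $\mathrm{KL}(\xi\|\pi)\le6C_0K$. The same holds for $\xi'$. By (S.9), both return to $\mathcal M$ after $t_2=\lceil2C_0p\rceil$ steps.

With $\tau=t_1+t_2$, we have shown that $(\nu-\nu')P^\tau$ is half the difference of two members of $\mathcal M$. Starting from $\delta_xP^{t_0}$ and $\pi$, induction gives

$$\|\delta_xP^{t_0+i\tau}-\pi\|_{TV}\le2^{-i}.$$

This proves the mixing bound. It also forces the second eigenvalue to be at most $2^{-1/\tau}$, so the gap is at least $1/(2\tau)$. ∎

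### S.1.4 Proof of Proposition 3

Put $\sigma^2=\mathbb EH^2$ and $\lambda=6\Lambda$. Centering the potentials gives $\|h_j\|_\infty+\sum_k\|h_{jk}\|_\infty\le\lambda$. For a set of sites $A$ and $j\notin A$, define

$$u_j=h_j+\sum_{k\in A}h_{jk},\qquad U_A=\sum_{j\notin A}u_j,\qquad R_A=\sum_{j\notin A}\mathbb E_ju_j^2.$$

Then $|u_j|\le\lambda$, $\mathbb E_ju_j=0$ and $\mathbb ER_A\le\sigma^2$. Averaged over a uniformly random $A$, the quantities $U_A$ and $\mathbb ER_A$ equal $H/2$ and $\sigma^2/2$.

*Lower bound.* Let $\tau=1/(3\lambda)$, and consider the distribution $\nu=q\prod_{j\notin A}(1+\tau u_j)$. It satisfies $\mathrm{KL}(\nu\|q)\le\tau^2\mathbb ER_A$ and

$$\mathbb E_\nu H=\tau\mathbb ER_A+\tau^2\sum_{j<k:\ j,k\notin A}\mathbb E[u_ju_kh_{jk}]\ge(\tau-\tau^2\lambda/2)\,\mathbb ER_A.$$

By (S.1), $\kappa\ge\tau\mathbb ER_A/2$. Averaging over $A$ gives $\sigma^2\le12\lambda\kappa$.

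*Small exponential moments.* We follow the decoupling proof of the Hanson–Wright inequality (Rudelson and Vershynin, 2013). Let $|t|\le\sqrt\alpha/(6\lambda)$. Jensen's inequality and the bound $e^y\le1+y+y^2$ on $[-1,1]$ give

$$\mathbb Ee^{tH}\le\max_A\mathbb Ee^{2tU_A}\le\max_A\mathbb Ee^{4t^2R_A}.$$

In the Euclidean space $\bigoplus_{j\notin A}L^2(q_j)$, we can write $R_A=\|a+v\|^2$. Here $a=(h_j)_{j\notin A}$, and $v=\sum_{k\in A}v_k$ is a sum of the independent centered vectors $v_k=(h_{jk}(\cdot,x_k))_{j\notin A}$. The covariance $\Sigma$ of $v$ satisfies $\|a\|^2+\mathrm{tr}\,\Sigma\le\sigma^2$ and

$$\langle y,\Sigma y\rangle\le\sum_{k\in A}\Big(\sum_{j\notin A}\|h_{jk}\|_\infty\|y_j\|\Big)^2\le\lambda^2\|y\|^2.$$

Since $\langle y,v_k\rangle^2\le\alpha^{-1}\mathbb E\langle y,v_k\rangle^2$, Hoeffding's lemma gives $\mathbb Ee^{\langle y,v\rangle}\le e^{\langle y,\Sigma y\rangle/(2\alpha)}$. Averaging over $y\sim N(0,16t^2I)$, we obtain

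$$\mathbb Ee^{8t^2\|v\|^2}\le\det(I-16t^2\Sigma/\alpha)^{-1/2}\le e^{16t^2\mathrm{tr}\Sigma/\alpha}.$$

As $R_A\le2\|a\|^2+2\|v\|^2$, it follows that $\psi(t)\le16t^2\sigma^2/\alpha\le192\lambda t^2\kappa/\alpha$. In particular,

$$\psi(\pm t_*)\le t_*\kappa/2,\qquad t_*=\alpha/(384\lambda). \tag{S.10}$$

*Upper bound.* Since $\pi(w<1/4)\le1/4$, the hypothesis gives $\pi(1/4\le w\le M)\ge1/4$. Thus

$$\frac1{4M}\le q(w\ge1/4)\le4^{t_*}e^{\psi(t_*)-t_*\kappa}\le4e^{-t_*\kappa/2}.$$

Hence $\kappa\le2t_*^{-1}\log(16M)$. ∎

### S.1.5 Proofs of Theorem 2 and Corollary 1

*Part 1.* Markov's inequality gives $\pi(w>2V)\le1/2$. By Proposition 3, $1+\psi(2)\le C\Lambda\log(2V)$. Apply Theorem 1 with $r=2$ and $\gamma=\alpha$.

*Part 2.* We begin with a truncation argument in the spirit of Chatterjee and Diaconis (2018). Let $b=\pi(w>2N)$, so that $q(w>2N)\le b/(2N)$. The event $E$ that all $N$ draws have $w\le2N$ has probability at least $1-b/2$. Also, $\mathbb E[\widetilde T/\mu;E]\le1-b$. By unbiasedness,

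$$\varepsilon/2\ge\mathbb E(1-\widetilde T/\mu)_+\ge\mathbb E[1-\widetilde T/\mu;E]\ge b/2.$$

Thus $b\le\varepsilon$, and Proposition 3 gives $\kappa\le C\Lambda\log(4N)$. Set

$$M=8N/\varepsilon,\qquad\ell=\kappa/2+t_*^{-1}\log(8/\varepsilon),\qquad2\delta=(\varepsilon/4)^2e^{-\ell-\kappa}.$$

Then $q(w>M)\le\varepsilon/8$, and (S.10) gives $q(H<-\ell)\le\varepsilon/8$. Outside these two sets, $q\le e^{\ell+\kappa}\pi$. By (S.8) and the Cauchy–Schwarz inequality,

$$|qP^t(B)-c|\le\varepsilon/4+\varepsilon/4,\qquad|\pi(B)-c|\le\varepsilon+\varepsilon/4.$$

The claim follows because $e^\kappa M/\delta\le(N/\varepsilon)^{C\Lambda}$. ∎

*Corollary 1.* For part 1, each auxiliary variable can be coupled to an exact draw with failure probability at most $\delta/n$.

For part 2, we use Theorem 1 of Göbel et al. (2024). It converts a finite reversible chain with absolute spectral gap at least a known $g$ into a perfect sampler with expected cost $O(g^{-1}\log(|\mathcal X|/\min\pi))$. Here the logarithm is at most $Cp\Lambda$. ∎

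### S.1.6 Proof of Theorem 3

Take $q$ uniform, so that $\alpha=1/2$, $\gamma=1$ and $\kappa=\log Z$. Put $K=1+\kappa$.

Use (S.5) with $s=1/p$. Since $\gamma_s\ge1-2/p$ and $S\le p$, it gives $a+2b\ge2S-2-3pD$. Applying (S.1) to $H(-x)$ gives $b-a\le S+\kappa$. Now $a+b=\frac23(a+2b)-\frac13(b-a)$, so

$$\mathrm{KL}(\nu\|\pi)=S-(a+b)+\kappa\le\tfrac43K+2pD(\nu). \tag{S.11}$$

For $\beta\in[1/2,1]$, let $\pi^\beta\propto e^{\beta H}$, and let $\mathcal E_\beta$ be its Dirichlet form. Since $\psi(\beta)\le\kappa$, inequality (S.11) holds for each $\pi^\beta$ with the same $K$.

*Small sets.* Take $\nu=\pi^\beta(\cdot\mid B)$, and let $y_j$ be the $\pi^\beta$-probability of $B$ given all variables except $x_j$. Then

$$\pi^\beta(B)D(\nu)=\sum_j\mathbb E_{\pi^\beta}[y_j\log(1/y_j)],\qquad\mathcal E_\beta(1_B)=\sum_j\mathbb E_{\pi^\beta}[y_j(1-y_j)].$$

By Lemma S.1(c), each nonzero $y_j$ satisfies $\log(1/y_j)\le Cp^2K(1-y_j)$. Substituting into (S.11) gives

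$$\mathcal E_\beta(1_B)\ge\frac{\pi^\beta(B)}{Cp^3}\qquad\text{whenever }\pi^\beta(B)\le\eta:=e^{-2K}. \tag{S.12}$$

*Large sets.* Suppose $\eta<\pi(B)\le1/2$. If $\pi^\beta(B)\in\{\eta,1-\eta\}$ for some $\beta\in[1/2,1]$, apply (S.12) to $B$ or its complement. Otherwise, continuity gives $\pi^{1/2}(B)\in(\eta,1-\eta)$. Theorem 1, applied to $H/2$ with $r=2$, then gives $\mathcal E_{1/2}(1_B)\ge e^{-CK}\eta/2$. In either case,

$$\mathcal E_\beta(1_B)\ge(pZ)^{-C}\quad\text{for some }\beta\in[1/2,1].$$

It remains to transfer this bound to $\beta=1$. Define

$$\Xi_\beta=2^{-p}\sum e^{\beta\min\{H(x),H(x')\}},$$

where the sum is over neighbors $x\in B$, $x'\notin B$. Such a pair contributes $\pi^\beta(x)\pi^\beta(x')/\{\pi^\beta(x)+\pi^\beta(x')\}$ to $\mathcal E_\beta(1_B)$. Hence

$$\mathcal E_\beta(1_B)\le\Xi_\beta,\qquad\mathcal E_1(1_B)\ge\Xi_1/(2Z).$$

Hölder's inequality gives $\Xi_\beta\le p\,\Xi_1^\beta$. Since $\beta\ge1/2$, we conclude that $\mathcal E_1(1_B)\ge(pZ)^{-C}$.

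Together with (S.12), this proves $\Phi\ge(pZ)^{-C}$. The theorem follows from (S.3) and Lemma S.1(c). ∎

### S.1.7 Proof of Proposition 4

Parts 2 and 3 use the following observation. Suppose that, within Hamming distance $\epsilon p$ of a state $x^*$, each update disagrees with $x^*$ with probability at most $\epsilon/2$. Generate the updates from independent uniform variables, so that a disagreement requires a value at most $\epsilon/2$. At any time, the number of sites whose latest value is that small is dominated by $\mathrm{Bin}(p,\epsilon/2)$. The chain started at $x^*$ therefore leaves the ball by time $t$ with probability at most $te^{-\epsilon^2p/2}$. If the ball has $\pi$-mass tending to zero, mixing is exponentially slow.

For parts 1, 2 and 4, take $2m$ binary variables, with signs $s_j$ equal to $+1$ on half of them and $-1$ on the rest. Put $\Delta=\sum_js_jx_j$ and $U=\sum_jx_j$, so that

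$$\Delta^2-U=2\sum_{j<k}s_js_kx_jx_k.$$

Parts 1 and 2 use $p=2m$ and the model

$$\theta_{jj}=-L,\qquad\log W=\beta(\Delta^2-U)/(2m),$$

which has width at most $2\beta$.

*Part 1.* Take $L=0$, $\beta=\Lambda/2\ge12$ and $m\ge2$. Then $V\le\max w\le2^p$. Comparison with the state where $\Delta=U=m$ gives

$$\pi(\Delta=0)\le2^pe^{-\beta(m-1)/2}\le e^{-\beta p/16}.$$

By symmetry, $\{\Delta>0\}$ has mass between $1/4$ and $1/2$. The chain can leave this set only through $\{\Delta=0\}$. Hence $\Phi\le4e^{-\beta p/16}$, and (S.3) applies.

*Part 2.* Choose $\eta\in(0,1)$ with $r(1+\eta)<2$. Put $\beta=(1+\eta)L$ and $\alpha=(1+e^L)^{-1}$. For $x\sim\mathrm{Bernoulli}(\alpha)$ and $t\ge0$,

$$\log\mathbb Ee^{t(x-\alpha)}\le t^2/(4L),\qquad\log\mathbb Ee^{-t(x-\alpha)}\le\alpha t^2/2.$$

The first inequality is due to Kearns and Saul (1998), and the second follows from $e^{-t}\le1-t+t^2/2$. Thus $\mathbb Ee^{t\Delta}\le e^{mvt^2/2}$ for all real $t$, where $v=1/(2L)+\alpha$. For large fixed $L$ we have $r\beta v<1$, and averaging over Gaussian $t$ gives

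$$\mathbb EW^r\le\mathbb Ee^{r\beta\Delta^2/(2m)}\le(1-r\beta v)^{-1/2}.$$

Since $\log W\ge-\beta$, it follows that $\psi(r)=O(1)$.

Let $x^*_j=1\{s_j=1\}$ and $\epsilon=\eta/16$. Within distance $\epsilon p$ of $x^*$, we have $\Delta\ge(1-\eta/8)m$. The conditional log-odds of $x_j$ equals $-L+(\beta/m)s_j(\Delta-s_jx_j)$. For large $m$, this is at least $\eta L/2$ if $s_j=1$, and at most $-L$ otherwise. Choose $L$ large enough that $e^{-\eta L/2}\le\epsilon/2$. The ball has $q$-mass tending to zero. By Hölder's inequality and the bound on $\psi(r)$, so does its $\pi$-mass.

*Part 3.* On uniform $\{-1,1\}^p$, let $\xi=p^{-1}\sum_jx_j$ and

$$\log W=-10p\,\xi^2(1-\xi).$$

Then $W\le1$ and $\mathbb E\log W=-10$, so $w\le e^{10}$. Single-site increments of $\log W$ are at most 100. Within distance $0.09p$ of the all-plus state, and for large $p$, each conditional log-odds is at least $20\min_{\xi\ge0.8}(3\xi^2-2\xi)=6.4$. This ball has vanishing mass, so the observation applies with $\epsilon=0.09$.

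*Part 4.* Let $m=k^2$ and add a hub $x_0$, so that $p=2k^2+1$. Take zero diagonal and

$$\log W=-\frac{\Delta^2-U}k+2x_0\Delta-\frac{17}{16k}x_0U.$$

All entries of $\theta$ have absolute value at most 2. With $\zeta=(U-k^2)/k$,

$$W_0:=e^{-k}W=\exp\Big\{-\frac{(\Delta-kx_0)^2}k-\frac{kx_0}{16}+\Big(1-\frac{17x_0}{16}\Big)\zeta\Big\}.$$

Since $W_0\le e^{|\zeta|}$ and $\mathbb Ee^{t\zeta}\le e^{t^2/4}$, we have $\mathbb EW_0^2\le C$. Complementing the non-hub variables negates both $\Delta$ and $\zeta$. Hence

$$\mathbb EW_0\ge\tfrac12\mathbb E[e^\zeta;\Delta=0]\ge\tfrac12q(\Delta=0)\ge c/k.$$

It follows that $V\le Ck^2$ and $\pi(x_0=1)\le Cke^{-k/16}$.

For every value of $\Delta$, one of the two hub values satisfies $|\Delta-kx_0|\ge k/2$. The stationary probability that a step changes the hub is therefore at most $Cke^{-k/4}$. Consider

$$B=\{x_0=1,\ |\Delta-k|\le k/4,\ |\zeta|\le1\}.$$

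The central limit theorem gives $q(B)\ge c$ for large $k$, and $q\le Ce^{k/8}\pi$ on $B$. Starting from $q$, the probability of beginning in $B$ and changing the hub by time $t$ is thus at most $Ctke^{-k/8}$. Uniformly over $t\le e^{k/9}$,

$$qP^t(x_0=1)-\pi(x_0=1)\ge c-o(1).\qquad∎$$
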